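# Predation and dispersal can remove May's bound on ecosystem complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Robert May's random-matrix argument limits the complexity of a stable ecosystem by the strength of its self-regulation. Dispersal between $n$ independent habitat patches can raise the limit $n$-fold, and Baron and Galla argued that a limit remains when predation is added. We study their linearised Gaussian model, with centred interactions, a fixed number of patches and a number of species tending to infinity. For independent patches and a correlation $-1<\Gamma\le0$ between reciprocal interactions, we find the exact supremum of the stable complexity over all dispersal networks and rates. The networks may be directed and may differ between finitely many classes of species. When $\Gamma<-2/(1+\sqrt n)$, every level of complexity can be stabilised with no self-regulation at all, by dispersal at a rate proportional to the square root of the complexity. When $\Gamma>-2/(1+\sqrt n)$, no choice of dispersal removes the bound. We also locate the threshold within a factor of two for correlated patches with symmetric dispersal. Finally, we determine which trophic structures allow the bound to be removed by balanced dispersal between sufficiently many independent patches.

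## Introduction

May [1] modelled the Jacobian of a community of $N$ species by a random matrix with interaction variance $\sigma^2$, connectance $C$ and self-regulation $d$. Write $c=NC\sigma^2$ for the complexity. Let $\Gamma$ be the correlation between the effect of one species on another and the reverse effect, so that predation corresponds to $\Gamma<0$. The stability criterion is then [1,2]

$$\sqrt c\,(1+\Gamma)<d. \tag{1}$$

Predation relaxes this bound, but for every $\Gamma>-1$ the self-regulation must still grow like $\sqrt c$. Barabás et al. [3] concluded that most species in a large stable food web must regulate themselves.

Space offers a possible way out. Gravel, Massol and Leibold [4] considered $n$ patches whose interaction matrices have correlation $\rho$. For $\Gamma=0$ and fast dispersal they obtained

$$c<n_e d^2,\qquad n_e=\frac{n}{1+(n-1)\rho}. \tag{2}$$

Baron and Galla [5] combined this model with reciprocal correlations and trophic structure. They found an upper limit on complexity even with both predation and spatial heterogeneity, and argued that further realism was unlikely to remove it. Their stability diagrams hold the dispersal rates fixed. Equation (2), however, is a limit that survives arbitrarily fast dispersal. We ask whether such a limit survives predation.

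There are reasons to doubt it. Differences between coupled patches can damp predator–prey cycles [6], much as differences in frequency can silence coupled oscillators [7]. Mougi and Kondoh [8] saw in simulations that spatial structure can act like self-regulation in food webs. Curé and Neri [9] showed by the cavity method that antagonistic interactions can stabilise a non-spatial community in which some species lack self-regulation. Network topology [10] and environmental noise [11] have also been studied as stabilising influences. To our knowledge, neither the best that dispersal can achieve in the presence of predation nor the point at which the bound disappears has been determined.

We work with the Jacobian

$$\mathbf M=-d\,I+H,\qquad H=L+A. \tag{3}$$

Here $A$ contains the centred random interactions within the patches, and $L$ moves individuals between patches without loss. The species form $m$ classes. Class $\alpha$ has its own migration matrix $L_\alpha$, and the reciprocal correlation between classes $\alpha$ and $\beta$ is $\Gamma_{\alpha\beta}$. *All-to-all dispersal at rate $D$* means $L_\alpha=-D(I-J/n)$, where $J$ is the matrix of ones. Full definitions are in Methods.

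We let $N\to\infty$ with all other parameters fixed. The ecosystem is *stable* if, with probability tending to one, all eigenvalues of $\mathbf M$ have negative real part. It is *unstable* if, with probability tending to one, some eigenvalue has positive real part. Throughout, $n\ge2$, $c>0$, $d\ge0$ and $0\le\rho<1$.

## Results

**The optimal bound on complexity.** Our main result optimises over every migration network and every rate.

**Theorem 1.** *Let $\rho=0$ and $\Gamma_{\alpha\beta}\equiv\Gamma\in(-1,0]$. Put*

$$s_n(\Gamma)=\min_{0\le g\le1}\left[\frac1{g+\sqrt{(n-1)(1-g^2)}}+\Gamma g\right]. \tag{4}$$

*(a) If $d<\sqrt c\,s_n(\Gamma)$, the ecosystem is unstable for every $m$ and all migration matrices $L_1,\dots,L_m$.*

*(b) If $d>\sqrt c\,s_n(\Gamma)$, it is stable under all-to-all dispersal at a suitable common rate.*

*(c) $s_n(\Gamma)$ has the same sign as $\Gamma+2/(1+\sqrt n)$.*

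Since $s_n(0)=n^{-1/2}$, the bound (2) is optimal for uncorrelated interactions in independent patches. As predation strengthens, the optimal bound $d^2/s_n(\Gamma)^2$ rises and then diverges. Once

$$\Gamma<-\frac{2}{1+\sqrt n}, \tag{5}$$

part (b) applies to every $c$, even with $d=0$.

Two patches suffice when $\Gamma<-0.829$. At the value $\Gamma=-2/\pi$ of Allesina and Tang's predator–prey ensemble [2], five patches suffice and four do not.

**Correlated patches.** The patches need not be independent. Condition (5) remains sufficient when $n$ is replaced by $n_e$.

**Theorem 2.** *Let $\Gamma_{\alpha\beta}\equiv-\gamma$ with $0\le\gamma<1$, and put $p=1/n_e$.*

*(a) If $\gamma>2/(1+\sqrt{n_e})$, the ecosystem is stable for every $c>0$ and $d\ge0$ under all-to-all dispersal at the rate*

$$D=(2-\gamma)\sqrt{c\left(\frac p\gamma+\frac{1-p}2\right)}.$$

*(b) If $d<\sqrt{c/n_e}\,\big[1-\gamma(1+\sqrt{n_e})\big]$, it is unstable for all symmetric migration matrices.*

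For symmetric dispersal, the bound therefore persists when $\gamma<1/(1+\sqrt{n_e})$ and disappears when $\gamma$ exceeds twice this value. Since $n_e>1$, any amount of heterogeneity is enough if $\Gamma$ is sufficiently close to $-1$.

**Which trophic structures allow the bound to be removed?** Call a migration matrix *balanced* if it leaves the uniform distribution unchanged.

**Theorem 3.** *Let $\rho=0$ and fix the matrix $(\Gamma_{\alpha\beta})$.*

*(a) Suppose there are $b_1,\dots,b_m>0$ with $\sum_\beta\Gamma_{\alpha\beta}b_\beta<0$ for every $\alpha$. Then there are $\epsilon>0$ and $n_0$ with the following property. For all $n\ge n_0$, $c>0$ and $d\ge0$, the ecosystem is stable under all-to-all dispersal at the rates $D_\alpha=\sqrt c/(\epsilon b_\alpha)$.*

*(b) If no such numbers exist and $c>mn^3d^2$, the ecosystem is unstable for all balanced migration matrices.*

Consider one prey guild and one predator guild, with internal correlations $\Gamma_u,\Gamma_v$ and mutual correlation $\Gamma_{uv}<0$. The condition in (a) becomes

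$$\max(\Gamma_u,0)\max(\Gamma_v,0)<\Gamma_{uv}^2 .$$

It holds for the values $\Gamma_u=0.5$, $\Gamma_v=-0.5$, $\Gamma_{uv}=-0.9$ used in Figs. 2 and 3 of [5].

**Complexity as a stabilising influence.** When all patches are equivalent, the threshold has an explicit form.

**Proposition 4.** *Let $\rho=0$ and $\Gamma_{\alpha\beta}\equiv\Gamma\in(-1,0]$. Let all species share a symmetric migration matrix that is invariant under a transitive group of permutations of the patches, with eigenvalues $-\lambda_q$. Define*

$$g(w)=\frac1n\sum_q\frac1{w+\lambda_q},\qquad d_*=w_0+\Gamma c\,g(w_0), \tag{6}$$

*where $w_0$ is the positive root of $-c\,g'(w_0)=1$. The ecosystem is stable if $d>d_*$ and unstable if $d<d_*$.*

Equation (6) is the edge equation of [3,9] for a single community, with the $\lambda_q$ in the place of self-regulation rates.

Take $d=0$, fix an all-to-all rate $D>0$, and assume (5). Let $t_-<t_+$ be the roots of $t^2+\Gamma t+(1+\Gamma)/(n-1)$. The ecosystem is stable for $c_-<c<c_+$, and unstable for $c<c_-$ or $c>c_+$, where

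$$c_\pm=\frac{nD^2t_\pm^2}{(1-t_\pm)^2\,[1+(n-1)t_\pm^2]}. \tag{7}$$

Since $c_->0$, raising the complexity can make an unstable ecosystem stable.

**Local dispersal.** The dimension of the landscape also matters. Keep $d=0$ and $\rho=0$, and let all species hop between nearest neighbours at a common rate. On a ring, stability is possible for some size and rate exactly when $\Gamma<-1/2$. On a two-dimensional torus it is possible for every $\Gamma<0$.

**Robustness.** All our stability statements extend to independent, centred, non-Gaussian interactions between pairs of species, provided they have the same covariances and are uniformly $o(\log^{-2}N)$. This allows bounded interactions with a connectance satisfying $NC\gg\log^4N$.

In Theorems 2(a) and 3(a), stability also survives the addition of any matrix of norm at most $\kappa\sqrt c$, where $\kappa>0$ does not depend on $c$. The block means of [5], with $NC\mu_{\alpha\beta}$ held fixed, therefore cannot restore an upper bound.

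## Discussion

The mechanism has a simple heuristic description. Dispersal does not damp a spatially uniform perturbation. Interactions that differ between patches, however, convert it into non-uniform perturbations, which dispersal does damp. To second order, this feeds back on species $i$ with a strength of about $\sum_jA_{ij}A_{ji}/D\approx\Gamma c/D$. With predation the feedback is negative and acts as self-regulation. It vanishes both for $\Gamma=0$ and for $D\to\infty$, which explains its absence from (2).

The feedback is of order $\sqrt c$ when $D$ is of order $\sqrt c$, so it can keep pace with the growth of the spectrum. This scaling cannot be avoided. In the setting of Theorem 1, stability requires a largest emigration rate of at least $(1+\Gamma)\sqrt c-d$ (Section S5). With dispersal rates capped, a bound thus remains, in agreement with the diagrams of [5]. Under (5), however, that bound is set by mobility and no longer by self-regulation.

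Our results concern linear stability. For balanced dispersal, (3) is the Jacobian of a Lotka–Volterra system at an equilibrium with all abundances equal to one, if the growth rates are chosen accordingly. We do not treat communities assembled from prescribed growth rates. The instability statements are proved only for Gaussian interactions, and the exact threshold for $0<\rho<1$ remains open.

## Methods

**Linear model.** Each class contains $N/m$ species. Guilds whose sizes are in rational proportion are unions of classes. The perturbation of species $i$, in class $\alpha$, at patch $x$ obeys

$$\dot u_{ix}=-d\,u_{ix}+\sum_yL_\alpha(x,y)\,u_{iy}+\sum_jA^x_{ij}u_{jx}.$$

A migration matrix has non-negative off-diagonal entries and zero column sums. It is balanced if its row sums also vanish. The interactions are real, centred and jointly Gaussian. For $i$ in class $\alpha$ and $j$ in class $\beta$,

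$$\mathbb E\,A^x_{ij}A^y_{kl}=\frac cN\left(S_{xy}\,\delta_{ik}\delta_{jl}+\Gamma_{\alpha\beta}S_{xy}\,\delta_{il}\delta_{jk}\right),\qquad S=(1-\rho)I+\rho J, \tag{8}$$

where $\Gamma_{\alpha\beta}=\Gamma_{\beta\alpha}\in(-1,1)$. This is the centred version of the patch model in Part III of the Supplement to [5], with the usual Gaussian convention for the small diagonal entries. Rescaling time, we set $c=1$ from now on.

**The Dyson equation.** We consider families $G=(G_1,\dots,G_m)$ of $n\times n$ matrices that satisfy

$$(W_\alpha-L_\alpha)G_\alpha=I,\qquad W_\alpha=zI-S\circ\frac1m\sum_\beta\Gamma_{\alpha\beta}G_\beta, \tag{9}$$

where $\circ$ is the entrywise product. For large $|z|$, the contraction principle gives a unique solution with all $\|G_\alpha\|\le1$. We call it the *small solution*. It is $O(1/|z|)$.

Write $\operatorname{spr}$ for the spectral radius, and define

$$\Psi(P)=\frac1m\sum_\alpha G_\alpha^*PG_\alpha,\qquad \Phi(P)=S\circ\Psi(P),\qquad r(G)=\operatorname{spr}\Phi. \tag{10}$$

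These maps preserve positive semidefiniteness, so $r=\lim_k\|\Phi^k(I)\|^{1/k}$, and $r$ is monotone in $S$ and in $\Psi$. Put

$$\bar G=\frac1m\sum_\alpha G_\alpha,\qquad Q_{xy}=\frac1m\sum_\alpha|G_\alpha(x,y)|^2,\qquad p=\frac1{n_e}.$$

We have $S\succeq pJ$ and $S\succeq(1-\rho)I$. For $P\succeq0$, the matrix $\Psi(P)$ dominates both $\bar G^*P\bar G$ and $G_\alpha^*PG_\alpha/m$. Hence

$$r\ge p\,(\operatorname{spr}\bar G)^2,\qquad r\ge\frac pm(\operatorname{spr}G_\alpha)^2,\qquad r\ge(1-\rho)\operatorname{spr}Q. \tag{11}$$

The last inequality is an equality when $\rho=0$.

**Criteria for stability and instability.** In translation-invariant landscapes, (9) together with $r=1$ gives the spectral boundary that [5] obtains by the replica method. We need rigorous statements on both sides of this boundary.

**Lemma 5.** *Suppose that (9) has a solution with $r<1$ for every $z$ with $\operatorname{Re}z\ge d$. Then $\sup_{\operatorname{Re}z\ge d}\|(z-H)^{-1}\|$ is bounded by a constant with probability tending to one. In particular, the ecosystem is stable.*

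**Lemma 6.** *Suppose that $\rho=0$ or that all $L_\alpha$ are symmetric. Unless the ecosystem is unstable, the small solution extends to a real-analytic real solution on $z>d$, with $r\le1$ throughout. If $\rho=0$, each $G_\alpha$ has non-negative entries and a positive diagonal. If the $L_\alpha$ are symmetric, each $G_\alpha$ is positive definite.*

Lemma 5 is a result of a known type [12]. Lemma 6 must produce true eigenvalues, rather than only small singular values. Alt and Krüger [13] proved a statement of this kind for independent entries with a diagonal deformation. Both lemmas, and all the results above, are proved in the Supplementary Information.

---

# Supplementary Information

## Overview

Part I proves Lemmas 5 and 6. Part II uses them to prove Proposition 4 and Theorems 1–3.

## Part I. From the Dyson equation to the eigenvalues

### S1. The limiting operator and proof of Lemma 5

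Split $A$ into blocks of size $N/m$ according to class and patch. Each block is a linear combination of independent symmetric and antisymmetric Gaussian matrices. Thus

$$H=L\otimes I+\sum_kB_k\otimes V_k,\qquad L=\bigoplus_\alpha L_\alpha .$$

The $B_k$ are finitely many fixed complex $mn\times mn$ matrices. The $V_k$ are independent normalised Hermitian matrices, each either a GOE matrix or $i$ times an antisymmetric Gaussian matrix.

By [14, Theorem 2.10], the norm and the normalised trace of every polynomial in the $V_k$ converge almost surely to those of the same polynomial in free semicircular operators. This extends to matrix coefficients, because injective $*$-homomorphisms are completely isometric.

Realise the semicircular operators on the full Fock space as $\ell_k+\ell_k^*$, where $\ell_k^*\ell_j=\delta_{kj}$, and let $\tau$ be the vacuum state. The limit of $H$ is

$$h=L+\Lambda+\Lambda',\qquad\Lambda=\sum_kB_k\otimes\ell_k,\qquad\Lambda'=\sum_kB_k\otimes\ell_k^*.$$

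We use two consequences. On any closed set disjoint from the spectrum of $h$, the resolvent of $H$ is almost surely bounded by a constant for large $N$. At points of such a set, normalised traces of products of the resolvent, its adjoint and constant matrices converge to their values for $h$.

For $P=\bigoplus_\alpha P_\alpha$ with average $\bar P$, the covariances (8) give

$$\Lambda^*P\Lambda=\Lambda'P\Lambda'^*=\bigoplus_\alpha S\circ\bar P,\qquad \Lambda'P\Lambda=\bigoplus_\alpha S\circ\frac1m\sum_\beta\Gamma_{\alpha\beta}P_\beta. \tag{S1}$$

Let $G=\bigoplus_\alpha G_\alpha$ solve (9). Multiplying out gives a factorisation in the spirit of Lehner [15]:

$$z-h=(1-\Lambda'G)\,G^{-1}\,(1-G\Lambda). \tag{S2}$$

By (S1), $\|(G\Lambda)^k\|^2=\|\Phi^k(I)\|$. The same holds for $\Lambda'G$, with $\Psi$ replaced by its adjoint. This replacement leaves the spectral radius unchanged, because $P\mapsto S\circ P$ is self-adjoint. If $r<1$, all three factors in (S2) are therefore invertible. This proves Lemma 5. ∎

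We also record the second moments of $R=(z-h)^{-1}$ when $r<1$. The operator $\Lambda'$ annihilates the vacuum, so on vacuum vectors $R$ acts as $\sum_k(G\Lambda)^kG$. The terms of this sum lie in orthogonal levels of the Fock space. Hence $(\mathrm{id}\otimes\tau)R=G$. Moreover, for an $n\times n$ matrix $P$ acting identically on all classes,

$$\frac1m\sum_\alpha\big[(\mathrm{id}\otimes\tau)(R^*PR)\big]_{\alpha\alpha}=\Psi\big((1-\Phi)^{-1}P\big). \tag{S3}$$

**Proof of the robustness statements.** The resolvent bound and a Neumann series give the statement about added matrices.

For non-Gaussian interactions we use the spectrum universality theorem of [16]. It concerns a Hermitian matrix of dimension $N'$ that is a constant plus a sum of independent centred matrices of norm at most $b$. With probability at least $1-N'e^{-t}$, its spectrum is within Hausdorff distance

$$O\big(\sigma_*t^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\big)$$

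of the spectrum of the Gaussian matrix with the same mean and covariance. Here $\sigma^2$ is the norm of the matrix variance, and $\sigma_*^2$ is the largest variance of a matrix element between unit vectors.

For the Hermitian dilation of $z-H$ we have $\sigma=O(1)$, $\sigma_*=O(N^{-1/2})$ and $b=o(\log^{-2}N)$. Take $t=3\log N$. The norm bound, and the resolvent bound on a fine finite net of points $z$, then carry over from the Gaussian model. ∎

### S2. Growth of a random determinant

**Lemma 7.** *Let $R$ be a sequence of deterministic real $nN\times nN$ matrices with $\|R\|\le\kappa$ and with $N\times N$ blocks $R_{xy}$. Suppose that $N^{-1}\|R_{xy}\|_F^2\to K_{xy}$ and $\operatorname{spr}K>1$. Let $X=\bigoplus_xX^x$, where all entries of the $X^x$ are independent $\mathcal N(0,1/N)$ variables. Then there is $\delta=\delta(K,\kappa)>0$ such that*

$$\mathbb P\big(\log|\det(I-RX)|\ge\delta N\big)\to1.$$

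**Step 1: the second moment.** Say that a set of indices has type $k=(k_x)$ if it contains $k_x$ indices from block $x$. Write $k!=\prod_xk_x!$ and $|k|=\sum_xk_x$. Let $Y$ and $Z$ be independent block-diagonal matrices with standard Gaussian blocks of size $N\times k_x$. Distinct minors of a Gaussian matrix are orthogonal. Expanding in minors, and then using the Cauchy–Binet formula, gives

$$\mathbb E\det(I-RX)^2=\sum_k\frac{k!}{N^{|k|}}\sum_{\mathcal I,\mathcal J\text{ of type }k}(\det R_{\mathcal I\mathcal J})^2=\sum_k\frac{\mathbb E\det(Y^TRZ)^2}{k!\,N^{|k|}}. \tag{S4}$$

Choose $\epsilon>0$ so that the matrix $K'_{xy}=\max(K_{xy}-3\epsilon,0)$ has spectral radius greater than one. Consider types with $|k|=l\le\eta N$, where $\eta>0$ will be small.

Given $Y$, the columns of $Y^TRZ$ are independent centred Gaussian vectors. The covariance of a column in block $y$ is the quadratic form

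$$\xi\mapsto\Big|\sum_xR_{xy}^TY_x\xi_x\Big|^2.$$

We claim that, with probability at least $1/2$, this form dominates $N\sum_xK'_{xy}|\xi_x|^2$ for every $y$.

Fix $y$ and call $x$ good if $K'_{xy}>0$. Condition on the $Y_x$ with $x$ not good. Let $\Pi$ project onto the orthogonal complement of the columns of the corresponding matrices $R_{xy}^TY_x$. The form is at least

$$\Big|\sum_{x\text{ good}}\Pi R_{xy}^TY_x\xi_x\Big|^2.$$

The conditional mean of this expression is at least $\sum_{x\text{ good}}(\|R_{xy}\|_F^2-l\kappa^2)|\xi_x|^2$.

For a unit vector $\xi$, the expression is the squared norm of a Gaussian vector in $\mathbb R^N$ whose covariance has norm at most $\kappa^2$. By Bernstein's inequality, it deviates from its mean by more than $\epsilon N/2$ with probability at most $2e^{-c'N}$, where $c'=c'(\epsilon,\kappa)>0$. A $\frac14$-net of the unit sphere has at most $9^l$ points. A union bound therefore proves the claim for small $\eta$ and large $N$.

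The mean square of a determinant with independent centred columns increases with the covariance of each column. For diagonal covariances it equals the permanent of the matrix of variances. Hence

$$\mathbb E\det(Y^TRZ)^2\ge\tfrac12N^l\operatorname{per}K'[k],$$

where $K'[k]$ repeats row and column $x$ of $K'$ exactly $k_x$ times. MacMahon's master theorem states that

$$\sum_k\frac{\operatorname{per}K'[k]}{k!}s^{|k|}=\frac1{\det(I-sK')}=\exp\sum_{j\ge1}\frac{s^j}j\operatorname{tr}K'^j.$$

All coefficients are non-negative, so (S4) is at least $\operatorname{tr}(K'^l)/(2l)$.

Since $\operatorname{spr}K'>1$, some power $K'^{l_0}$ has a diagonal entry greater than one. Let $l$ be the largest multiple of $l_0$ below $\eta N$. For some $\delta>0$ and all large $N$, we obtain

$$\mathbb E\det(I-RX)^2\ge e^{6\delta N}.$$

**Step 2: concentration.** Let $\sigma_j$ be the singular values of $I-RX$. For fixed $s>0$ put

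$$F_s=\tfrac12\sum_j\log(\sigma_j^2+s^2).$$

This is a $\kappa\sqrt n/(2s)$-Lipschitz function of the standard Gaussian entries of $\sqrt NX$. Gaussian concentration gives

$$e^{6\delta N}\le\mathbb Ee^{2F_s}\le e^{2\mathbb EF_s+O_s(1)}.$$

A second application shows that $F_s\ge2\delta N$ with probability tending to one.

**Step 3: small singular values.** Call a sequence $T$ of random matrices of size $O(N)$ *tame* if $N^{-1}\operatorname{tr}|T|^\omega$ is bounded in probability for some $\omega\in(0,1]$. Blocks, sums and products of tame matrices are tame, by the Rotfel'd and Hölder inequalities. We show that $(I-RX)^{-1}$ is tame.

First let $B$ be any deterministic real $N\times N$ matrix, and let $\sigma_{(j)}$ be the $j$-th smallest singular value of $B-X^x$. We follow Tao and Vu [17]. Delete $k$ rows, where $2\le k\le N/2$. The distance from any remaining row to the span of the other remaining rows has mean inverse square at most $N/(k-1)$. The sum of these inverse squares equals the sum of the inverse squared singular values of the reduced matrix. By interlacing,

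$$\mathbb E\,\sigma_{(2k)}^{-2}\le\frac{N^2}{k(k-1)}.$$

In addition, $\mathbb P(\sigma_{(1)}\le t)\le2.35Nt$ for all $t>0$ [18]. Together these bounds give $\mathbb E\operatorname{tr}|(B-X^x)^{-1}|^{1/2}=O(N)$, uniformly in $B$.

For invertible $B$,

$$(I-BX^x)^{-1}=I+(B^{-1}-X^x)^{-1}X^x.$$

On the event $\|X^x\|\le3$, whose probability tends to one, the same uniform bound therefore holds for $(I-BX^x)^{-1}$. Fatou's lemma extends it to singular $B$.

Now invert $I-RX$ by block elimination. The $x$-th Schur complement has the form $I-B_xX^x$, where $B_x$ depends only on $X^1,\dots,X^{x-1}$. Its inverse is therefore tame. Each block of $(I-RX)^{-1}$ is a fixed polynomial in these inverses and in matrices whose norms are bounded in probability. So $(I-RX)^{-1}$ is tame.

Finally,

$$0\le F_s-\log|\det(I-RX)|\le\frac{s^\omega}\omega\sum_j\sigma_j^{-\omega}.$$

The upper limit of the probability that the right side exceeds $\delta N$ tends to zero as $s\to0$. Together with Step 2, this proves Lemma 7. ∎

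### S3. Proof of Lemma 6

Choose $0<\epsilon<(1-\rho)(1-\max|\Gamma_{\alpha\beta}|)$ and put $S_0=S-\epsilon I$. Since $S_0\pm\Gamma_{\alpha\beta}S\succeq0$, we can write

$$H=H_0+\sqrt\epsilon\,X.$$

Here $X$ is as in Lemma 7, and $H_0$ is an independent Gaussian model with $S_0$ in place of $S$ in the first term of (8).

Section S1 applies to $H_0$ and its limit $h_0$. The Dyson equation is unchanged, while $\Phi$ is replaced by $\Phi_0(P)=S_0\circ\Psi(P)$. Since $S\preceq nI$,

$$\operatorname{spr}\Phi_0\le(1-\epsilon/n)\,r. \tag{S5}$$

Let $z_0$ be the largest real point in the spectrum of $h_0$, or $-\infty$ if there is none. For $z>z_0$ define

$$G(z)=(\mathrm{id}\otimes\tau)(z-h_0)^{-1}.$$

For large $z$ this is the small solution. By analyticity it is real, block diagonal and a solution of (9) for all $z>z_0$. For the same reason it is symmetric if the $L_\alpha$ are.

**A point with $r>1$ forces instability.** Suppose that $r(G(z))>1$ for some $z>\max(d,z_0)$. By continuity and (S5), there is $z_1>\max(d,z_0)$ at which $\operatorname{spr}\Phi_0<1<r$.

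Put $R=\sqrt\epsilon\,(z_1-H_0)^{-1}$. By (S3), the matrix $K$ of Lemma 7 is the transpose of the matrix of

$$\mathcal K=\epsilon\operatorname{Diag}\Psi\,(1-\Phi_0)^{-1}$$

acting on diagonal matrices. Here $\operatorname{Diag}$ keeps the diagonal part of a matrix.

If $\operatorname{spr}\mathcal K\le1$, then for $0<t<1$ the series of positive maps

$$\sum_k(\Phi_0+t\epsilon\operatorname{Diag}\Psi)^k=(1-\Phi_0)^{-1}\sum_j(t\mathcal K)^j$$

converges. Letting $t\to1$ would give $r\le1$. Hence $\operatorname{spr}K>1$.

Define

$$u_N(z)=\frac1N\log\left|\frac{\det(z-H)}{\det(z-H_0)}\right|=\frac1N\log\big|\det\big(I-\sqrt\epsilon\,(z-H_0)^{-1}X\big)\big|.$$

Lemma 7, applied conditionally on $H_0$, shows that $u_N(z_1)\ge\delta$ with probability tending to one.

Take a large real $z_2$. Let $U$ be a connected complex neighbourhood of $[z_1,z_2]$ whose closure lies in $\{\operatorname{Re}z>d\}$ and avoids the spectrum of $h_0$. Almost surely, $u_N$ is bounded above on $U$ by a constant for large $N$. It also tends to zero near $z_2$. Indeed, $h$ and $h_0$ have the same small solution, so the traces of their powers agree.

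Let $E_N$ be the event that $H$ has no eigenvalue with real part greater than $d$. On $E_N$, the function $u_N$ is harmonic in $U$. Harnack's theorem and the identity theorem then give $u_N(z_1)\mathbf 1_{E_N}\to0$ almost surely. Therefore $\mathbb P(E_N)\to0$, and the ecosystem is unstable.

**Continuation down to $d$.** We may now assume that $r\le1$ for all $z>\max(d,z_0)$. Suppose that $z_0>d$. By (11), the eigenvalues of each $G_\alpha(z)$ stay bounded as $z\downarrow z_0$. In the symmetric case this bounds $G_\alpha$.

If $\rho=0$, then (11) also bounds the diagonal entries of the $G_\alpha$, and hence the matrices $W_\alpha$. Thus $G_\alpha^{-1}$ is bounded and its determinant is bounded away from zero. Again $G_\alpha$ is bounded.

In either case, a limit point solves (9) at $z_0$, and it has $\operatorname{spr}\Phi_0<1$ by (S5). By (S2), $z_0-h_0$ is invertible, a contradiction. Hence $z_0\le d$.

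**Signs.** In the symmetric case, $G_\alpha$ is positive definite for large $z$ and is never singular, so it stays positive definite.

If $\rho=0$, the matrix $W_\alpha-L_\alpha$ has non-positive off-diagonal entries. By the Perron–Frobenius theorem, the least real part of its eigenvalues is itself an eigenvalue. This eigenvalue is positive for large $z$ and never vanishes. Hence $W_\alpha-L_\alpha$ is a non-singular M-matrix. Its inverse is entrywise non-negative and satisfies

$$G_\alpha(x,x)\ge\frac1{(W_\alpha-L_\alpha)(x,x)}>0. \tag{S6}$$

This proves Lemma 6. ∎

## Part II. Optimising the dispersal

When the correlation is uniform, we write $\gamma=-\Gamma$.

### S4. Proof of Proposition 4 and its consequences

Let $L$ now denote the common $n\times n$ migration matrix. By transitivity, $G=(w-L)^{-1}$ has constant diagonal $g(w)$. It solves (9) when $z=w-\gamma g(w)$, and then

$$r=r(w)=\frac1n\sum_q|w+\lambda_q|^{-2}.$$

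Consider the set of points $z$ with $\operatorname{Re}z>d_*$ that arise from some $w$ with $r(w)<1$. It contains all large real $z$. It is open, because $|\gamma g'(w)|\le\gamma r(w)<1$.

Since $|g|\le1$ when $r\le1$, any limit point of this set arises from some $w$ with $r(w)\le1$. Suppose that $r(w)=1$. We use an argument familiar from free convolution (see [19]). We have $\operatorname{Re}w\le w_0$, because otherwise $r(w)<r(w_0)=1$. We also have $\operatorname{Im}g(w)=-\operatorname{Im}w$. The Cauchy–Schwarz inequality gives $|g(w)-g(w_0)|\le|w-w_0|$. It follows that

$$|\operatorname{Re}g(w)-g(w_0)|\le w_0-\operatorname{Re}w,$$

and so

$$\operatorname{Re}z-d_*\le-(1-\gamma)(w_0-\operatorname{Re}w)\le0.$$

The set is therefore relatively closed, and it equals the half-plane $\operatorname{Re}z>d_*$. Lemma 5 gives stability for $d>d_*$.

Conversely, $z(w)=w-\gamma g(w)$ has derivative at least one on $w>0$. It therefore describes the analytic continuation of the small solution to points slightly below $d_*$, where $r>1$. Lemma 6 gives instability for $d<d_*$. ∎

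**All-to-all dispersal.** Put $t=w_0/(w_0+D)$ and restore $c$. Then

$$w_0^2=\frac cn\,[1+(n-1)t^2],\qquad d_*=w_0\left[1-\gamma\,\frac{1+(n-1)t}{1+(n-1)t^2}\right]. \tag{S7}$$

At fixed $D$, we have $w_0=Dt/(1-t)$, and the first relation makes $c$ an increasing function of $t\in(0,1)$. The second then gives (7).

**Lattices.** By (6), $d_*$ has the sign of $-w_0g'(w_0)/g(w_0)-\gamma$. As the hopping rate $D$ varies, $w_0/D$ takes every positive value.

On a ring, $\lambda_q=D(1-\cos q)$. With $w=D(\cosh\kappa-1)$,

$$g(w)=\frac{\coth(n\kappa/2)}{D\sinh\kappa},\qquad-\frac{wg'(w)}{g(w)}=\frac{\cosh\kappa+n\sinh\kappa/\sinh n\kappa}{\cosh\kappa+1}.$$

The last ratio always exceeds $1/2$. It tends to $1/2$ as $n\to\infty$ and then $\kappa\to0$.

On a two-dimensional torus, in the limit of large size, $g(w)\asymp D^{-1}\log(D/w)$ and $-wg'(w)\asymp D^{-1}$ as $w/D\to0$. The ratio can therefore be made arbitrarily small.

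### S5. Proof of Theorem 1

**Part (a).** Suppose that the ecosystem is not unstable. Fix $z>d$ and take the solution given by Lemma 6. Put $g_x=\bar G_{xx}$ and $w_x=z+\gamma g_x>0$. Every $W_\alpha$ equals $\operatorname{diag}(w)$. Since $\mathbf 1^TL_\alpha=0$, we have $w^TG_\alpha=\mathbf 1^T$. Averaging over classes gives

$$\sum_yw_y\bar G_{yx}=1\quad\text{for every }x. \tag{S8}$$

We also have $\bar G_{yx}^2\le Q_{yx}$ and $\operatorname{spr}Q\le1$. In particular $0<g_x\le1$. For every $\mu>1$, the vector $v=\sum_k\mu^{-k}(Q^T)^k\mathbf 1$ is positive and satisfies

$$\sum_y\bar G_{yx}^2v_y\le\mu v_x\quad\text{for every }x.$$

Choose $x$ to maximise $w_x/\sqrt{v_x}$. By (S8) and the Cauchy–Schwarz inequality on the terms $y\ne x$,

$$1\le\frac{w_x}{\sqrt{v_x}}\sum_y\sqrt{v_y}\,\bar G_{yx}\le w_x\left(g_x+\sqrt{(n-1)(\mu-g_x^2)}\right).$$

Let $\mu\downarrow1$ along a sequence on which $x$ is constant. We obtain

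$$z=w_x-\gamma g_x\ge s_n(\Gamma).$$

This holds for every $z>d$, so $d\ge s_n(\Gamma)$.

**Part (b).** For all-to-all dispersal, the matrix $(w_0-L)^{-1}$ has diagonal entries $g$ and equal off-diagonal entries $f\ge0$. They satisfy

$$g^2+(n-1)f^2=1,\qquad g+(n-1)f=1/w_0.$$

Hence $d_*$ equals the expression in brackets in (4).

As $D$ runs over $[0,\infty)$, the value $g$ covers $(n^{-1/2},1]$, by (S7). The expression in (4) decreases on $[0,n^{-1/2}]$. Therefore $\inf_Dd_*=s_n(\Gamma)$, and Proposition 4 applies.

**Part (c).** With $g=\cos\vartheta$,

$$g\left(g+\sqrt{(n-1)(1-g^2)}\right)=\frac{1+\cos2\vartheta+\sqrt{n-1}\,\sin2\vartheta}2.$$

The maximum over $0\le\vartheta\le\pi/2$ is $(1+\sqrt n)/2$. So $s_n(\Gamma)$ has the sign of $1-\gamma(1+\sqrt n)/2$. ∎

**The necessary dispersal rate.** Suppose that all emigration rates $-L_\alpha(x,x)$ are at most $D$. In the notation of part (a), inequality (S6) gives $1\ge g_x\ge1/(z+\gamma+D)$. Letting $z\downarrow d$ yields $D\ge1-\gamma-d$, which is the bound quoted in the Discussion.

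### S6. Proof of Theorem 2

**Part (a).** Put

$$k=p-\rho=\frac{1-\rho}n,\qquad\nu=\frac{p(1-\gamma)}{1-p},\qquad t_*=\frac\gamma2,\qquad\varphi(t)=\frac{\sqrt{\gamma\,[p+(1-p)t]}}t.$$

The hypothesis is equivalent to $\nu<t_*^2$. The function $\varphi$ is decreasing, and the rate in the theorem is $D=\varphi(t_*)(1-t_*)$.

For $G=aJ/n+b(I-J/n)$, equation (9) becomes

$$\frac1a=z+\gamma\,[pa+(1-p)b],\qquad\frac1b=z+D+\gamma\,[ka+(1-k)b]. \tag{S9}$$

The map $\Phi$ preserves the span of $I$ and $J$, so

$$r=\operatorname{spr}\begin{pmatrix}p|a|^2&(1-p)|a|^2\\ k|b|^2&(1-k)|b|^2\end{pmatrix}. \tag{S10}$$

Write $u=\operatorname{Re}a$ and $v=\operatorname{Re}b$. Consider the set of $z$ in the closed right half-plane for which (S9) has a solution with $u,v>0$ and $r<1$. It contains all large real $z$. It is relatively open by the implicit function theorem. Indeed, up to an invertible diagonal factor, the Jacobian of (S9) is $I$ plus $\gamma$ times a matrix whose entries have the moduli shown in (S10).

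The condition $r<1$ bounds $a$ and $b$. A limit point of the set therefore has a solution with $r\le1$ and $u,v\ge0$. The real parts of (S9) then give $v>0$, and hence $u>0$. By connectedness and Lemma 5, it remains to exclude a solution with $\operatorname{Re}z\ge0$, $u,v>0$ and $r=1$.

*An auxiliary inequality.* For $\theta>0$ define

$$\xi=p+(1-p)\theta,\qquad\eta=1-k+k/\theta,\qquad t=\sqrt{\xi/\eta},\qquad\omega=\rho/\xi\in[0,1).$$

The function $t$ increases from zero and equals one at $\theta=1$. The identity $\theta\eta=\xi-\rho(1-\theta)$ gives $t^2-\theta=\omega t^2(1-\theta)$.

Suppose that $\theta<1$ and $\theta+\nu\ge\gamma t$. Then $\theta\le t^2$, and

$$\omega t^2(1-\theta)=t^2-\theta\le t^2-\gamma t+\nu<(t-t_*)^2.$$

Since $\omega\ge\omega^2$ and $1-\theta\ge(1-t)^2$, we have shown that

$$\theta<1,\quad\theta+\nu\ge\gamma t\quad\Longrightarrow\quad\omega t(1-t)<|t-t_*|. \tag{S11}$$

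*Constraints on a solution with $r=1$.* Let $(1,\theta)$ be the Perron vector of the matrix in (S10). Then $|a|^{-2}=\xi$, $|b|^{-2}=\eta$ and $|b|=t|a|$. The real part of the first equation in (S9) gives $\xi u\ge\gamma[pu+(1-p)v]$, that is,

$$\theta+\nu\ge\gamma v/u. \tag{S12}$$

Subtracting the two equations gives

$$D=\Big(\frac1b-\gamma\rho b\Big)-\Big(\frac1a-\gamma\rho a\Big)=\frac{(a-b)(1+\gamma\rho ab)}{ab}. \tag{S13}$$

The imaginary part of (S13) reads $(\eta+\gamma\rho)\operatorname{Im}b=(\xi+\gamma\rho)\operatorname{Im}a$.

If $\theta<1$, then $\gamma\rho<\xi<\eta$, which implies $(\xi+\gamma\rho)/(\eta+\gamma\rho)\le t$. Hence $|\operatorname{Im}b|\le t|\operatorname{Im}a|$, and so $v\ge tu$. By (S12),

$$\theta<1\quad\Longrightarrow\quad\theta+\nu\ge\gamma t,\quad\text{equivalently}\quad\sqrt\xi/t\ge\varphi(t). \tag{S14}$$

*The case $t\le t_*$.* Here $\theta<1$, so (S14) and (S11) give $(1-t)(1-\gamma\omega t)>1-t_*$. Taking moduli in (S13),

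$$D\ge\frac{\sqrt\xi}t(1-t)(1-\gamma\omega t)>\varphi(t_*)(1-t_*)=D,$$

a contradiction.

*The case $t>t_*$.* Take the real part of the second equation in (S9). Using (S12) and $v\le\eta^{-1/2}$, we get

$$D\le E(\theta):=\sqrt\eta\;\frac{(1-k)(1-\gamma)+\dfrac k\theta\Big(1-\dfrac{\gamma^2\theta}{\theta+\nu}\Big)}{1-k+k/\theta}.$$

The fraction is a weighted mean of two positive numbers. As $\theta$ increases, the larger number and its weight both decrease, and so does $\eta$. Hence $E$ is decreasing.

Let $\theta_*$ be the parameter at which $t=t_*$. The function $\theta+\nu-\gamma t$ is negative at $\theta_*$ by (S11), and it is positive at $1$. If our $\theta$ is below one, the function is non-negative there by (S14). It therefore vanishes at some $\theta'\in(\theta_*,\theta]$ with $\theta'<1$.

Mark the quantities at $\theta'$ by primes. We have

$$\xi'=\gamma[p+(1-p)t'],\qquad \gamma[k+(1-k)t']=\xi'[1-\gamma\omega'(1-t')].$$

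Using these identities and (S11),

$$D\le E(\theta')=\frac{\eta'-\gamma(1-k)-\gamma k/t'}{\sqrt{\eta'}}=\varphi(t')(1-t')(1+\gamma\omega't')<\varphi(t_*)(1-t_*)=D.$$

This contradiction proves part (a).

**Part (b).** Suppose that the ecosystem is not unstable. Fix $z>d$ and take the solution given by Lemma 6. All $W_\alpha$ equal $W=zI+\gamma S\circ\bar G$.

Let $e=\mathbf 1/\sqrt n$. Since $L_\alpha e=0$, we have $G_\alpha We=e$ for each $\alpha$, and therefore $We=\bar G^{-1}e$. The matrix $\bar G$ is positive definite. By (11), $\|\bar G\|\le p^{-1/2}$ and $\bar G_{xx}\le(1-\rho)^{-1/2}$. Using $\rho\le p$,

$$\sqrt p\le e^TWe=z+\gamma\Big(\rho\,e^T\bar Ge+\frac{1-\rho}n\operatorname{tr}\bar G\Big)\le z+\gamma(\sqrt p+1).$$

Letting $z\downarrow d$ gives $d\ge\sqrt p\,[1-\gamma(1+\sqrt{n_e})]$. ∎

### S7. Proof of Theorem 3

**Part (a).** Rescale $b$ so that $m^{-1}\sum_\beta\Gamma_{\alpha\beta}b_\beta\le-2$ for all $\alpha$, and let $D_\alpha=1/(\epsilon b_\alpha)$. The matrices $G_\alpha=(w_\alpha-L_\alpha)^{-1}$ solve (9) if the scalars $w_\alpha$ satisfy

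$$w_\alpha=z-\frac1m\sum_\beta\Gamma_{\alpha\beta}\left[\frac1{nw_\beta}+\frac{1-1/n}{w_\beta+D_\beta}\right]. \tag{S15}$$

Fix $z$ with $\operatorname{Re}z\ge0$ and put

$$w_\alpha^0=z-\frac1m\sum_\beta\frac{\Gamma_{\alpha\beta}}{z+D_\beta}.$$

All the following estimates are uniform in $z$ and $n$. If $|z|\le1$, then $\operatorname{Re}w_\alpha^0\ge2\epsilon-O(\epsilon^2)$. If $|z|>1$, then $|w_\alpha^0|\ge1-O(\epsilon)$. For small $\epsilon$, every point of the polydisc $|w_\alpha-w^0_\alpha|\le\epsilon/2$ therefore satisfies

$$|w_\alpha|\ge\epsilon,\qquad w_\alpha-z=O(\epsilon),\qquad|w_\alpha+D_\alpha|\ge D_\alpha/2.$$

On this polydisc, the right side of (S15) equals $w_\alpha^0+O(1/(n\epsilon))+O(\epsilon^3)$. Take $\epsilon$ small and then $n$ large. Brouwer's fixed-point theorem gives a solution in the polydisc, and for this solution

$$r=\frac1m\sum_\alpha\left[\frac1{n|w_\alpha|^2}+\frac{1-1/n}{|w_\alpha+D_\alpha|^2}\right]\le\frac1{n\epsilon^2}+O(\epsilon^2)<1.$$

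Lemma 5 now gives stability.

**Part (b).** Suppose that the ecosystem is not unstable. Fix $z>d$ and take the solution given by Lemma 6. The numbers $b_\beta=\operatorname{tr}G_\beta$ are positive. By hypothesis, some class $\alpha$ has $\sum_\beta\Gamma_{\alpha\beta}b_\beta\ge0$. For this class, $\operatorname{tr}W_\alpha\le nz$.

Let $f=G_\alpha\mathbf 1$, a positive vector. Since $L_\alpha$ is balanced,

$$\sum_x\frac{(L_\alpha f)_x}{f_x}=\sum_{x\ne y}L_\alpha(x,y)\Big(\frac{f_y}{f_x}-1\Big)\ge\sum_{x\ne y}L_\alpha(x,y)\log\frac{f_y}{f_x}=0.$$

Divide row $x$ of $(W_\alpha-L_\alpha)f=\mathbf 1$ by $f_x$ and sum over $x$. This gives $\operatorname{tr}W_\alpha\ge\sum_x1/f_x$.

The smallest row sum of a non-negative matrix is at most its spectral radius. By (11), $\min_xf_x\le\operatorname{spr}G_\alpha\le\sqrt{mn}$. Therefore $nz\ge(mn)^{-1/2}$. Letting $z\downarrow d$ gives $mn^3d^2\ge1$, which is the claim for $c=1$. ∎

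## References

1. R. M. May, Will a large complex system be stable? *Nature* **238**, 413 (1972).
2. S. Allesina and S. Tang, Stability criteria for complex ecosystems. *Nature* **483**, 205 (2012).
3. G. Barabás, M. J. Michalska-Smith and S. Allesina, Self-regulation and the stability of large ecological networks. *Nat. Ecol. Evol.* **1**, 1870 (2017).
4. D. Gravel, F. Massol and M. A. Leibold, Stability and complexity in model meta-ecosystems. *Nat. Commun.* **7**, 12457 (2016).
5. J. W. Baron and T. Galla, Dispersal-induced instability in complex ecosystems. *Nat. Commun.* **11**, 6032 (2020).
6. C. J. Briggs and M. F. Hoopes, Stabilizing effects in spatial parasitoid–host and predator–prey models: a review. *Theor. Popul. Biol.* **65**, 299 (2004).
7. R. E. Mirollo and S. H. Strogatz, Amplitude death in an array of limit-cycle oscillators. *J. Stat. Phys.* **60**, 245 (1990).
8. A. Mougi and M. Kondoh, Food-web complexity, meta-community complexity and community stability. *Sci. Rep.* **6**, 24478 (2016).
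9. S. Curé and I. Neri, Antagonistic interactions can stabilise fixed points in heterogeneous linear dynamical systems. arXiv:2112.13498.
10. J. Nauta and M. De Domenico, Topological conditions drive stability in meta-ecosystems. arXiv:2405.05390.
11. A. Al-Hiyasat, D. W. Swartz, J. Gore and M. Kardar, Spatiotemporal noise stabilizes unbounded diversity in strongly-competitive communities. arXiv:2602.13423.
12. J. Alt, L. Erdős, T. Krüger and Y. Nemish, Location of the spectrum of Kronecker random matrices. arXiv:1706.08343.
13. J. Alt and T. Krüger, Spectrum occupies pseudospectrum for random matrices with diagonal deformation and variance profile. arXiv:2404.17573.
14. A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability. *Invent. Math.* **234**, 419 (2023); arXiv:2108.06312.
15. F. Lehner, Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121**, 453 (1999).
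16. T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities. arXiv:2201.05142, Section 2.2.1.
17. T. Tao and V. Vu, with an appendix by M. Krishnapur, Random matrices: universality of ESDs and the circular law. *Ann. Probab.* **38**, 2023 (2010).
18. A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* **28**, 446 (2006).
19. B. C. Hall and C.-W. Ho, The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element. *Lett. Math. Phys.* **112**, 19 (2022).
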